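\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ols}{\mathrm{OLS}}

\title{Regression with Shuffled Labels and No Generative Model:\\ How Many Random Replications Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a regression be learned from shuffled labels without a model of how the data were generated? We study a protocol from the experiments of Abid, Poon and Zou. A fixed dataset is split into replications, here by assigning each point independently and uniformly, and the labels are shuffled inside each one. Suppose that labels and predictions lie in $[0,1]$, that the best of $e^{\ell}$ candidate predictors has mean absolute error at most $\sigma$, and that no interval of length $\sigma$ holds more than a fraction $\kappa$ of the labels. For large enough datasets, we show that minimizing a centered Cram\'er distance finds a predictor within $\varepsilon$ of the best, with probability $0.9$, from a number of replications of order
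\[
1+\frac{\ell}{\log(1+\varepsilon^2/\sigma^2)+\varepsilon^2/\kappa}.
\]
For $\varepsilon\le 1/64$ and $\kappa\ge 8\sigma$, no estimator improves on this order in the worst case, even over a class of linear predictors. One replication can be useless, while two suffice if the labels are sufficiently spread out. When the candidates' residuals have comparable $L_1$ and $L_4$ norms, the optimal number for relative error $\varepsilon$ is of order $1+\kappa\ell/\varepsilon^2$. Under moment and spread conditions, two replications also approximate the least-squares weights of the unshuffled data. The guarantees are statistical: the estimator searches over all candidates.
\end{abstract}

\section{Introduction}

Regression ordinarily relies on knowing which label belongs to which input. In shuffled regression this correspondence is lost. Most of the theory replaces it with a generative model, typically Gaussian features, an exactly linear signal and independent Gaussian noise. Abid, Poon and Zou \cite{APZ} asked whether it is the linear model that supplies the missing information, and whether this stands in the way of nonlinear methods such as kernel regression.

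Their experiments point to another source of information. They took a fixed dataset, split it at random into $R$ \emph{replications}, shuffled the labels within each, and tried to reproduce the fit to the unshuffled data. The replications are statistically identical, so in the population limit they all carry the same label distribution. Nevertheless the error often fell sharply while $R$ was still below the dimension. On one six-dimensional synthetic dataset it fell from $1.45$ to $0.13$ when a second replication was added.

We analyze this protocol for deterministic data. Fix points $(x_1,y_1),\dots,(x_n,y_n)$ with real labels. Draw $c_1,\dots,c_n$ independently and uniformly from $\{1,\dots,R\}$, and let $I_r=\{i:c_i=r\}$. We observe the features, the sets $I_r$, and for each $r$ the multiset of labels $\{y_i:i\in I_r\}$. The goal is to find a predictor $f$ with small error on the \emph{correctly ordered} data,
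\begin{equation}
L(f)=\frac1n\sum_{i=1}^n|f(x_i)-y_i|,
\end{equation}
compared with the best member of a given class $\F$. The split is the only randomness in the observations.

\paragraph*{Example: Dividing a Library.} Known molecules are distributed at random among $R$ tubes, and a cytometer reports a histogram of binding affinities for each tube. The experimenter cannot ensure that affinity is linear in the features or that the errors are independent, but does control the division among tubes. Our guarantees draw on that randomization alone.

\paragraph*{} In this paper we determine, up to constant factors and in the worst case over classes of a given size, how many replications are needed for large datasets with bounded labels. The answer depends on how widely the labels are spread relative to the best achievable error. It is attained by the following procedure, which has no tuning parameter when $\F$ is finite.

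\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Centered Distance (CD) Estimator}\\[2pt]
\textbf{Inputs:} features and shuffled labels from $R\ge2$ replications; a finite class $\F$.
\begin{enumerate}
\item For each $f\in\F$ and each $r$, form $D_r(t)=\#\{i\in I_r:f(x_i)\le t\}-\#\{i\in I_r:y_i\le t\}$.
\item Let $\bar D=R^{-1}\sum_rD_r$ and compute
\[
\hat L(f)=\frac{R}{n(R-1)}\sum_{r=1}^R\int\big(D_r(t)-\bar D(t)\big)^2\,dt .
\]
\item Return any minimizer $\hat f$ of $\hat L$ over $\F$.
\end{enumerate}}}
\end{center}

Section~\ref{sec:est} gives the guarantee for this estimator and the matching lower bound. Section~\ref{sec:reg} sharpens both under a fourth-moment condition on the residuals. Section~\ref{sec:app} treats linear classes, kernel classes and least-squares weights. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the results and conclude. All proofs are in Appendix~\ref{app}.

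\paragraph*{Related Work.} For a single shuffled sample from a linear model, there are results on identifiability \cite{UHV}, permutation recovery \cite{PWC,LWX} and weight recovery \cite{HSS,GWX}. The closest is by Gong, Wu and Xu \cite{GWX}. For Gaussian features and noise, they find the order of the threshold for weight recovery when $d=o(\log n/\log\log n)$. In higher dimensions they detect a linear dependence when the noise level is $o(1/(d\log d))$. Their test combines a net with a small-ball bound for binned counts, building on \cite{DMWX}. Our Lemma~\ref{lem:cells} is a bound of the same kind, with the random split in place of the Gaussian design. Bi, Schmitzer and Stier \cite{BSS} estimate a parametric joint density as the number of shuffled batches grows.

Distribution-free guarantees come from learning with label proportions \cite{LCJM,BF,ADG} and its extension to hidden correspondences \cite{CGKK}. There a replication counts as about one labeled example. For a class of dimension $d$, the general bounds are of order $\sqrt{d/R}$, or about $d/R$ in favorable cases, and they are uninformative when $R<d$. We cover every $R\ge2$ and show that a replication can count as many examples.

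Several ingredients are borrowed. Centering to obtain an unbiased risk estimate is used in \cite{BF,ADG,CGKK}. The statistic $\hat L$ applies the second-moment sketch of Thorup and Zhang \cite{TZ} to the embedding behind the Cram\'er, or energy, distance \cite{SR}. The information bound in Lemma~\ref{lem:info} is the second-moment computation of Bai and Hsing \cite{BH}; see also \cite{JWX}.

\section{An Estimator for Replicated Data}\label{sec:est}

We identify a predictor $f$ with the vector of its values $f_i=f(x_i)$. For $z\in\mathbb R^n$ we write $\|z\|_q=(n^{-1}\sum_i|z_i|^q)^{1/q}$, so that $L(f)=\|f-y\|_1$. The spread of the labels is measured by
\[
\omega(s)=\text{the largest fraction of the labels in a closed interval of length } s.
\]
This function can be computed from the shuffled labels, and $\omega(t)\le\lceil t/s\rceil\,\omega(s)$ for $s,t>0$. The letters $c,C$ denote positive universal constants, and $C_A$ a constant depending only on $A$.

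\subsection{CD Estimator}

The estimators in \cite{APZ} compare the distributions of predictions and labels in each replication and add up the discrepancies. Without a correct model, this can fail for every fixed $R$. Take $y_i=i/n$ and two candidates, $f_i=(1-\sigma)y_i$ and $f'_i=y_{n+1-i}$, with $\sigma>0$ small. As $n\to\infty$, the values of $f'$ and of $y$ have the same limiting distribution in every replication, and those of $f$ do not. Sorted least squares and moment matching therefore select $f'$, although $L(f')\to1/2$ and $L(f)\to\sigma/2$.

Subtracting $\bar D$ removes the discrepancy that all replications share. What remains is caused by the split, which moves each prediction together with its own label. In fact $\E\,\hat L(f)=L(f)$ for every $f$. One evaluation of $\hat L$ requires only sorting.

When $R=2$, the value $\hat L(f)$ need not concentrate around its mean. The estimator succeeds because a poor predictor is extremely unlikely to have a small value. To do so, it must nearly match the random counts in many separate ranges of the label at once. Define
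\begin{equation}\label{eq:psi}
\Psi=\log\Big(1+\frac{\varepsilon^2}{\sigma^2}\Big)+\frac{\varepsilon^2}{\kappa}.
\end{equation}

\begin{thm}\label{thm:upper}
Let the labels and all predictions lie in $[0,1]$. Let $|\F|\le e^\ell$ with $\ell\ge1$, let $R\ge2$, and suppose that $\min_{\F}L\le\sigma$ and $\omega(\sigma)\le\kappa$ for some $\sigma\in(0,1]$.
\begin{enumerate}
\item[(a)] For every $n$, with probability at least $0.9$,
\[
L(\hat f)\le C\Big(\sigma+\sqrt{\frac{\kappa\ell}{R}}+\frac{\ell}{n}\Big).
\]
\item[(b)] Let $\varepsilon>0$. If $R\ge C\ell/\Psi$ and $n\ge C\ell\max(1/\sigma,\ \sigma/\varepsilon^2)$, then $L(\hat f)\le\min_\F L+\varepsilon$ with probability at least $0.9$.
\end{enumerate}
\end{thm}

\subsection{A Matching Lower Bound}

In lower bounds, an estimator may be randomized, may know all the parameters, and may return any function of the features. We use the $2^d$ linear predictors on $\mathbb R^{d+1}$ given by
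\[
\F_d=\{f_w:x\mapsto\langle x,(1,w)\rangle\ :\ w\in\{-1,1\}^d\}.
\]

\begin{thm}\label{thm:lower}
Let $d\ge1$, $0<8\sigma\le\kappa\le1$ and $0<\varepsilon\le1/64$. Suppose that $R=1$ or $R\le cd/\Psi$, and that $n$ is sufficiently large in terms of these parameters. For every estimator $\tilde f$ there is a dataset, satisfying the conditions of Theorem~\ref{thm:upper} on the data with $\F=\F_d$, on which $L(\tilde f)>\min_{\F_d}L+\varepsilon$ with probability greater than $0.1$.
\end{thm}

In this range of parameters, the number of replications needed in the worst case is therefore of order $1+\ell/\Psi$. The CD estimator is order-invariant, since it uses only the sorted predictions and labels of each replication. Up to constants, it is optimal among all estimators.

\subsection{Regimes of Accuracy}

If the labels have a bounded density at scale $\sigma$, then $\kappa$ is of order $\sigma$ and there are three regimes.

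\begin{center}
\begin{tabular}{|l|l|}
\hline
Target excess error & Order of the number of replications\\
\hline
$\varepsilon\le\sigma$ & $1+\ell\sigma^2/\varepsilon^2$\\
$\sigma\le\varepsilon\le\sqrt{\sigma\log(1/\sigma)}$ & $1+\ell/\log(2\varepsilon/\sigma)$\\
$\sqrt{\sigma\log(1/\sigma)}\le\varepsilon\le1/64$ & $1+\ell\sigma/\varepsilon^2$\\
\hline
\end{tabular}
\end{center}

Order $\ell$ replications give a constant-factor approximation to the best fit. Below that, the worst-case factor first grows exponentially in $\ell/R$. The error then follows the slower law $\sqrt{\sigma\ell/R}$, and it remains small down to $R=2$ when $\sigma\ell$ is small.

\section{Regular Residuals}\label{sec:reg}

The hard datasets of Theorem~\ref{thm:lower} have rare, large residuals. Excluding them by a moment condition gives a stronger conclusion. Call $\F$ \emph{$A$-regular} on a dataset if $\|f-y\|_4\le A\|f-y\|_1$ for every $f\in\F$. The residuals may still be biased, and may depend on the features in any way.

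\begin{thm}\label{thm:reg}
Allow arbitrary real labels and predictions, and write $\sigma=\min_\F L$.
\begin{enumerate}
\item[(a)] Let $\F$ be $A$-regular with $|\F|\le e^\ell$, $\ell\ge1$. Suppose $\sigma>0$ and $\omega(\sigma)\le\kappa$. If $0<\varepsilon\le1$, $R\ge2$ and
\[
\min(n,\ R/\kappa)\ge C_A\,\ell/\varepsilon^2,
\]
then $L(\hat f)\le(1+\varepsilon)\sigma$ with probability at least $0.9$.
\item[(b)] Let $d\ge1$, $0<\kappa\le1$ and $0<\varepsilon\le1/8$. Suppose that $R=1$ or $R\le c\kappa d/\varepsilon^2$, and that $n$ is sufficiently large. For every estimator $\tilde f$ there is a dataset on which $\F=\F_d$ is $3$-regular, $\sigma>0$, $\omega(\sigma)\le\kappa$, and $L(\tilde f)>(1+\varepsilon)\sigma$ with probability greater than $0.1$.
\end{enumerate}
\end{thm}

With correctly paired examples, the usual agnostic sample size is of order $\ell/\varepsilon^2$. In this sense each replication is worth about $1/\kappa$ labeled examples, up to a total of $n$.

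\section{Applications}\label{sec:app}

\subsection{Linear and Kernel Regression}

Let the labels lie in $[0,1]$, and let $\F$ be any class of $[0,1]$-valued functions with $\inf_\F L\le\sigma\le1/2$. Suppose that $\F$ has a $\sigma$-net of size at most $e^{H}$ in $\|\cdot\|_1$, with $H\ge1$. The net depends only on the features and $\sigma$. Applying Theorem~\ref{thm:upper}(a) to it, with $2\sigma$ in place of $\sigma$, gives with probability $0.9$
\begin{equation}
L(\hat f)\le C\Big(\sigma+\sqrt{\omega(\sigma)H/R}+H/n\Big).
\end{equation}
For $d$-dimensional linear predictors clipped to $[0,1]$, one may take $H=Cd\log(1/\sigma)$ for every design \cite{Hau}. For a H\"older ball of smoothness $\alpha$ on $[0,1]^p$, one may take $H=O(\sigma^{-p/\alpha})$ \cite{KT}. If $\alpha>p$ and $\omega(\sigma)=O(\sigma)$, two replications then give error $O(\sigma^{(1-p/\alpha)/2})$; here we used $1/n\le\omega(\sigma)$. This covers balls in the reproducing kernel Hilbert space of a Gaussian kernel on $[0,1]^p$, which lie in H\"older balls of every order.

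\subsection{Least-Squares Weights}

The benchmark in \cite{APZ} is the ordinary least-squares solution $w_\ols$ for the unshuffled data. Let $\bx$ be the $n\times d$ feature matrix. We measure error by $\|\bx(\hat w-w_\ols)\|_2$, which is the Euclidean distance between the weights when the features are whitened.

\begin{thm}\label{thm:ols}
Let $R\ge2$, and let $A\ge1$ and $0<\sigma\le\|y\|_2$ be given. Put $N=\min(n,R/\omega(\sigma))$ and $\ell_\delta=d\log\big(5\|y\|_2/(\delta\sigma)\big)$.
\begin{enumerate}
\item[(a)] Suppose $\|\bx v\|_2\le A\|\bx v\|_1$ for all $v$, and $\|y-\bx w_\ols\|_1\le\sigma$. If $N\ge C_A\ell_1$, the CD estimator on a net of linear predictors satisfies $\|\bx(\hat w-w_\ols)\|_2\le C_A\sigma$ with probability at least $0.95$.
\item[(b)] Suppose $\|\bx v\|_4\le A\|\bx v\|_1$ for all $v$, and $\|y-\bx w_\ols\|_4\le\sigma$. If $0<\delta\le1$ and $N\ge C_A\ell_\delta/\delta^6$, a two-stage version satisfies $\|\bx(\hat w-w_\ols)\|_2\le\delta\sigma$ with probability at least $0.9$.
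\end{enumerate}
\end{thm}

For example, let $\|y\|_2\le1$, $A=O(1)$ and $\omega(\sigma)=O(\sigma)$. Part (a) then applies with two replications once $\sigma$ is below a small multiple of $1/(d\log(2d))$. This is the noise scale of the high-dimensional Gaussian detection result in \cite{GWX}. Here it gives the weights, for a deterministic design and arbitrary residuals of that mean size.

\subsection{Restoring the Labels}

Within each replication, assign the labels to the points in the order of the predictions $\hat f_i$, and call the result $\hat y$. Sorted matching minimizes the $L_1$ cost, so $\|\hat y-\hat f\|_1\le L(\hat f)$ and hence $\|\hat y-y\|_1\le2L(\hat f)$. Every bound on $L(\hat f)$ above thus also bounds the average error in restoring individual labels.

\section{Discussion}\label{sec:disc}

For the randomized protocol, these results answer the questions of \cite{APZ} about the role of the linear model. The model can be dropped, and nonlinear classes can be learned. What takes the place of the ordering is a random split, a class containing a good fit, and labels that are spread out relative to that fit. The same facts are a warning about privacy: under these conditions, releasing shuffled labels for just two random groups reveals most individual labels approximately.

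The results have limits. Algorithm 1 examines every candidate, so for linear regression its cost is exponential in $d$. The lower bounds concern the worst class of a given size and large $n$. For the full linear class, our upper and lower bounds differ by the logarithm coming from the net, and we do not claim that Theorem~\ref{thm:ols} is sharp. The proofs use independent assignments and do not cover splits into exactly equal parts. The constants are large, and we report no experiments.

\section{Conclusion}\label{sec:conc}

We have found the worst-case order of the number of random replications needed to compete with a finite class on large shuffled datasets, both for bounded labels and for regular residuals. The same order-invariant estimator attains it in both settings. When the labels are sufficiently spread out relative to the best fit, that number is two.

\appendix
\section{Proofs of the Theorems}\label{app}

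For a fixed predictor $f$, put $z_i=f_i-y_i$ and $h_i(t)=\ind\{f_i\le t\}-\ind\{y_i\le t\}$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$. Then $\|h_i\|^2=|z_i|$ and $D_r=\sum_{i\in I_r}h_i$.

For a fixed linear contraction $T$ of $L^2(\mathbb R)$, define $\hat L_T$ as in Algorithm 1 with $TD_r$ in place of $D_r$, and let $L_T=n^{-1}\sum_i\|Th_i\|^2$. The identity map gives $\hat L$ and $L$, and always $\hat L_T\le\hat L$. Expanding the squares,
\[
\hat L_T=L_T+\frac{R}{n(R-1)}\sum_{i\ne j}\Big(\ind\{c_i=c_j\}-\frac1R\Big)\langle Th_i,Th_j\rangle .
\]
The indicators of distinct unordered pairs are pairwise independent. Hence
\begin{equation}\label{eq:var}
\E\,\hat L_T=L_T,\qquad \Var\,\hat L_T=\frac{2}{n^2(R-1)}\sum_{i\ne j}\langle Th_i,Th_j\rangle^2\le\frac{4L^2}{R}.
\end{equation}

\subsection{Proof of Theorem 1}

We use two lower-tail bounds for a single predictor, both valid for $R\ge2$. They are proved after the theorem.

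\begin{lemma}\label{lem:tail}
Suppose $|z_i|\le1$ for all $i$, and $L>0$.
\begin{enumerate}
\item[(i)] For $0<u\le1$, $\ \Pr(\hat L\le(1-u)L)\le\exp\big(-u^2\min(nL,R)/48\big)$.
\item[(ii)] For $s\ge R/n$, $\ \Pr(\hat L\le s)\le(60s/L)^{R/6}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cells}
Let $p,\eta>0$. If at least $pn$ points have $|z_i|>\eta$, then
\[
\Pr\Big(\hat L\le\frac{p\eta}{512}\Big)\le\exp\Big(-\frac{p}{2048}\min\Big(n,\frac{R}{\omega(\eta)}\Big)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f^*$ minimize $L$ over $\F$, and let $L^*=L(f^*)$. Covering $[0,1]$ by intervals of length $\sigma$ shows that $\kappa\ge\sigma/2$. Call a candidate \emph{bad} if it violates the desired conclusion. Since $e^{-3\ell}<0.05$, a union bound shows that it suffices to find $s$ with
\begin{equation}\label{eq:goal}
\Pr(\hat L(f^*)>s)\le0.05,\qquad \Pr(\hat L(f)\le s)\le e^{-4\ell}\quad\text{for every bad } f.
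\end{equation}
Except in the last case below, take $s=20\sigma$. The first condition is then Markov's inequality. For a candidate with loss $L$, the probability $P=\Pr(\hat L\le20\sigma)$ satisfies
\begin{align}
P&\le\exp\big(-\min(nL,R)/192\big)&&\text{if } L\ge40\sigma,\label{eq:p1}\\
P&\le(\sigma/L)^{R/12}&&\text{if } L\ge1200^2\sigma\text{ and }R\le20n\sigma,\label{eq:p2}\\
P&\le\exp\big(-c\min(nL,\ RL^2/\kappa)\big)&&\text{if } L^2\ge40960\,\sigma.\label{eq:p3}
\end{align}
The first two follow from Lemma~\ref{lem:tail}. For the third, $|z_i|\le1$ implies that at least a fraction $p=L/2$ of the points have $|z_i|>L/2$. Apply Lemma~\ref{lem:cells} with $\eta=20480\,\sigma/L$. We have $\sigma\le\eta\le L/2$ and $\omega(\eta)\le2\kappa\eta/\sigma=40960\,\kappa/L$.

\emph{Part (a).} Take $C$ large. A bad candidate has $L\ge40\sigma$, $nL\ge C\ell$ and $RL^2/\kappa\ge C^2\ell$. If $R\ge768\ell$, use \eqref{eq:p1}. Otherwise $L^2\ge C^2\kappa/768\ge C^2\sigma/1536$, and \eqref{eq:p3} applies.

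\emph{Part (b), $\varepsilon\ge1200^2\sigma$.} A bad candidate has $L>\varepsilon$ and $nL\ge C\ell$. If $R\ge768\ell$, use \eqref{eq:p1}. Otherwise $R\le20n\sigma$ and $\Psi\ge C/768$. One of the two terms in \eqref{eq:psi} is at least $\Psi/2$. If it is the first, then $\log(\varepsilon/\sigma)\ge\Psi/6$, and \eqref{eq:p2} gives $P\le e^{-R\Psi/72}$. If it is the second, then $L^2\ge\kappa\Psi/2\ge C\sigma/3072$ and $RL^2/\kappa\ge C\ell/2$, and \eqref{eq:p3} applies. In each case \eqref{eq:goal} holds for large $C$.

\emph{Part (b), $\varepsilon<1200^2\sigma$.} Since $\Psi\le3\varepsilon^2/\sigma^2$, we have $R\ge C\ell\sigma^2/(3\varepsilon^2)$. Take $s=L^*+\varepsilon/2$. The first condition in \eqref{eq:goal} follows from \eqref{eq:var} and Chebyshev's inequality. For a bad candidate, $s\le(1-u)L$ with $u=\varepsilon/(2(L^*+\varepsilon))$. Lemma~\ref{lem:tail}(i) gives
\[
\Pr(\hat L\le s)\le\exp\Big(-\frac1{192}\min\Big(\frac{n\varepsilon^2}{L^*+\varepsilon},\ \frac{R\varepsilon^2}{(L^*+\varepsilon)^2}\Big)\Big).
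\]
As $L^*+\varepsilon\le(1+1200^2)\sigma$, this is at most $e^{-4\ell}$ for large $C$.
\end{proof}

Both lemmas rest on a comparison that replaces the random split by a Gaussian vector. Put
\[
m=\lfloor R/2\rfloor,\qquad a=\frac{R-1}{2Rm},\qquad\text{so that}\quad m\ge\frac R3,\quad am\ge\frac14,\quad\frac1{2R}\le a\le\frac1R .
\]

\begin{prop}\label{prop:lap}
Let $\lambda>0$, and let $\theta$ be a centered Gaussian vector with covariances $2\lambda\langle Th_i,Th_j\rangle$. Put $V=\sum_i(1-\cos\theta_i)$. Then for every $s$,
\[
\Pr(\hat L_T\le s)\le\big(e^{a\lambda ns}\,\E e^{-aV}\big)^m .
\]
\end{prop}

\begin{proof}
Let $g_1,\dots,g_R$ be independent $N(0,\lambda I)$ vectors in the span of the $Th_i$, with average $\bar g$. Since $\sum_r\|TD_r-T\bar D\|^2=2amn\hat L_T$,
\[
e^{-am\lambda n\hat L_T}=\E_g\exp\Big(\mathrm i\sum_r\langle g_r,TD_r-T\bar D\rangle\Big)=\E_g\exp\Big(\mathrm i\sum_i\langle g_{c_i}-\bar g,Th_i\rangle\Big).
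\]
Average over the independent $c_i$ and take moduli. This gives $\E e^{-am\lambda n\hat L_T}\le\E_g\prod_i|\phi_i|$, where $\phi_i=R^{-1}\sum_re^{\mathrm i\langle g_r,Th_i\rangle}$. The inequality $|\phi|\le\exp(-(1-|\phi|^2)/2)$ yields
\[
\prod_i|\phi_i|\le\exp\Big(-\frac1{R^2}\sum_{r<r'}V_{rr'}\Big),\qquad V_{rr'}=\sum_i\big(1-\cos\langle g_r-g_{r'},Th_i\rangle\big).
\]
Each $V_{rr'}$ has the law of $V$. Following Hoeffding \cite{Hoe}, let $M$ be a uniformly random set of $m$ disjoint pairs of replications. A given pair lies in $M$ with probability $2m/(R(R-1))$, so
\[
R^{-2}\sum_{r<r'}V_{rr'}=a\,\E_M\sum_{\{r,r'\}\in M}V_{rr'}.
\]
For fixed $M$ the $m$ summands are independent. Jensen's inequality gives $\E e^{-am\lambda n\hat L_T}\le(\E e^{-aV})^m$, and Markov's inequality finishes the proof.
\end{proof}

Write $v_i=\lambda\|Th_i\|^2$, so that $\E\cos\theta_i=e^{-v_i}$. For a set $J$ of points, let $v_J=\sum_{i\in J}v_i$ and $V_J=\sum_{i\in J}(1-\cos\theta_i)$. Then
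\begin{equation}\label{eq:mean}
v_J-\tfrac12\sum_{i\in J}v_i^2\le\E V_J\le v_J .
\end{equation}
Also $\E V_J^2\le3v_J^2$, by $1-\cos\theta\le\theta^2/2$ and Minkowski's inequality. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\begin{equation}\label{eq:elem}
\log\E e^{-aV_J}\le-av_J\Big(1-\tfrac12\max_{i\in J}v_i-\tfrac32av_J\Big).
\end{equation}

\subsection*{Proof of Lemma 1}

Let $T$ be the identity. Then $v_i\le\lambda$ and $v:=\sum_iv_i=\lambda nL$.

For (i), take $\lambda=u\min(1/2,\ R/(6nL))$. The bracket in \eqref{eq:elem}, with $J$ the set of all points, is at least $1-u/2$. Proposition~\ref{prop:lap} bounds the logarithm of the probability by $-am\lambda nLu/2\le-u^2\min(nL,R)/48$.

For (ii), take $\lambda=R/(ns)\le1$. By convexity of the exponential, with weights $v_i/v$,
\[
\E e^{-aV}\le\max_{i:\,v_i>0}\E\exp\big(-av(1-\cos\theta_i)/v_i\big).
\]
The density of $\theta_i\sim N(0,2v_i)$ is unimodal. Reduced modulo $2\pi$, it is therefore at most $(4\pi v_i)^{-1/2}+(2\pi)^{-1}\le1/(2\sqrt{v_i})$. On $[-\pi,\pi]$ we have $1-\cos\theta\ge2\theta^2/\pi^2$. Hence
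\[
\E e^{-aV}\le\frac12\sqrt{\frac{\pi^3}{2av}}\le\frac2{\sqrt{av}}\le2\sqrt{2s/L}.
\]
Since $a\lambda ns\le1$, the probability is at most $(8e^2s/L)^{m/2}\le(60s/L)^{m/2}$. This proves (ii) when $60s\le L$, and otherwise (ii) is trivial. \qed

\subsection*{Proof of Lemma 2}

Partition $\mathbb R$ into cells of length $\eta$ with a uniformly random offset, and keep each cell independently with probability $1/2$. Call point $i$ \emph{useful} if $y_i$ lies in the middle half of a kept cell and $f_i$ lies in a discarded cell. If $|z_i|>\eta$, then $y_i$ and $f_i$ lie in different cells, so $i$ is useful with probability $1/8$. Fix a choice of offset and kept cells with at least $pn/8$ useful points. This choice does not depend on the split.

For a kept cell $B$, let $\psi_B$ equal $\eta^{-1/2}$ on its left half, $-\eta^{-1/2}$ on its right half, and zero elsewhere. Let $T$ be the orthogonal projection onto the closed span of these functions. If $i$ is useful and $y_i\in B$, then $h_i$ is constant on every other kept cell and has a single unit jump in $B$, at $y_i$. So $Th_i$ is a multiple of $\psi_B$, and
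\[
\|Th_i\|^2=\mathrm{dist}(y_i,\partial B)^2/\eta\in[\eta/16,\ \eta/4].
\]
Let $J(B)$ be the set of useful points with label in $B$. It has at most $n\omega(\eta)$ elements. The variables $V_{J(B)}$ are independent, because the $\psi_B$ are orthogonal.

Choose $\lambda$ with $\lambda\eta=\min(1,\ R/(n\omega(\eta)))$. Then $v_i\le1/4$ for useful points and $av_{J(B)}\le1/4$, so the bracket in \eqref{eq:elem} is at least $1/2$. Since $V\ge\sum_BV_{J(B)}$,
\[
\log\E e^{-aV}\le-\frac a2\sum_Bv_{J(B)}\le-\frac{a\lambda np\eta}{256}.
\]
Finally $\hat L\ge\hat L_T$. Proposition~\ref{prop:lap} with $s=p\eta/512$ bounds the logarithm of the probability by $-am\lambda np\eta/512\le-pn\lambda\eta/2048$, as claimed. \qed

\subsection{Proof of Theorem 2}

We need a bound on the information in one shuffled list that does not depend on its length.

\begin{lemma}[Bai and Hsing \cite{BH}]\label{lem:info}
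Let $K$ be a doubly stochastic matrix on a finite set $\Omega$, with singular values $1=s_0>s_1\ge s_2\ge\cdots$. Draw $Z_1,\dots,Z_q$ independently and uniformly from $\Omega$, pass each independently through $K$, and shuffle the outputs uniformly. Let $P_Z$ be the conditional law of the resulting list. Then
\[
\E\,\mathrm{KL}\big(P_Z\,\|\,\mathrm{Unif}(\Omega^q)\big)\le\mathcal J(K):=-\sum_{j\ge1}\log(1-s_j^2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{One replication.} Let $t_1,\dots,t_n$ be equally spaced from $-1/4$ to $1/4$, and let $\gamma>0$ be small. Take $x_i=(1/2+\gamma,\ t_ie_1)$, where $e_j$ is the $j$th unit vector of $\mathbb R^d$. The label vectors $y_i^\pm=1/2\pm t_i$ produce identical observations. For both, $\min_{\F_d}L=\gamma$ and $\omega(s)\le2s+1/n$. Since $\|y^+-y^-\|_1\ge1/4$, every output has loss at least $1/8$ on one of them. The estimator thus fails with probability at least $1/2$ on one of the two datasets.

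\emph{A random dataset.} Now let $R\le cd/\Psi$. We use parameters $\mu\in(0,1]$, $\rho\in(0,1)$, an integer $k\ge1$ and $\Delta\ge0$ with $k\Delta\le1/4$, to be chosen below. We take $\Delta=0$ only when $k=1$. Draw $w$ uniformly from $\{-1,1\}^d$, and then draw the points independently.

With probability $1-\mu$ a point is \emph{inactive}: $y$ is uniform on $[0,1]$ and $x=(y,0)$. Otherwise it is \emph{active}. In that case draw $j\in\{1,\dots,d\}$, $b\in\{-1,1\}$, $t\in\{0,\dots,k-1\}$ and $U\in[0,1]$ independently and uniformly. Put $\beta=bw_j$. Let $\beta'=\beta$ with probability $(1+\rho)/2$, and $\beta'=-\beta$ otherwise. Independently, let $t'$ be $t$ or $t+1\bmod k$ with equal probability. Set
\[
x=\Big(\frac12+\Delta t,\ \frac b4e_j\Big),\qquad y=\frac12+\frac{\beta'}4+\Delta(t'+U).
\]
All labels and all predictions of $\F_d$ lie in $[0,1]$.

\emph{Information.} The channel $K$ from $(\beta,t)$ to $(\beta',t')$ has singular values $|\cos(\pi l/k)|$ and $\rho|\cos(\pi l/k)|$ for $0\le l<k$. The identity $\prod_{l=1}^{k-1}\sin(\pi l/k)=k/2^{k-1}$ gives
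\begin{equation}\label{eq:J}
\mathcal J(K)\le-\log(1-\rho^2)+3(k-1).
\end{equation}
The observations can be simulated from the features, the split, and a uniformly shuffled list of the active pairs $(\beta',t')$ in each replication. The features and the split are independent of $w$. Given these and $w$, the $R$ lists are independent. Given only $w$, the split and the set of active points, the inputs $(\beta,t)$ are independent and uniform. Bound the conditional mutual information by the expected divergence from uniform lists. Lemma~\ref{lem:info} shows that the mutual information $\mathcal I$ between $w$ and the observations is at most $R\mathcal J(K)$.

Suppose $\mathcal I\le d/32$, and let $\tilde w\in[-1,1]^d$ be computed from the observations. For an independent copy $w'$ of $w$, we have $\log\E e^{\langle w',\tilde w\rangle/4}\le d/32$. The Donsker--Varadhan inequality gives $\E\langle w,\tilde w\rangle\le4(\mathcal I+d/32)\le d/4$. By Markov's inequality for $d+\langle w,\tilde w\rangle$,
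\begin{equation}\label{eq:overlap}
\Pr\big(\langle w,\tilde w\rangle<d/2\big)\ge1/6 .
\end{equation}

\emph{Loss.} We may assume that the output takes values in $[0,1]$, since clipping only helps. For such a function $f$, let $\mathcal L(f)=\mu\,\E[\,|y-f(x)|\mid w,\text{active}]$ for a fresh point. Let $g(x)$ be $4(f(x)-1/2-\Delta t)$ clipped to $[-1,1]$, and put $\tilde w_j=\E[b\,g(x)\mid j]$. This vector depends on $f$ alone. We have $|\beta'-g|=1-\beta'g$ and $\E|t'+U-t|\le2$. Therefore
\begin{equation}\label{eq:loss}
\mathcal L(f)\ge\frac\mu4\Big(1-\rho\frac{\langle w,\tilde w\rangle}d\Big)-2\mu\Delta,\qquad
\mathcal L(f_w)\le\frac\mu4(1-\rho)+2\mu\Delta .
\end{equation}
On the event in \eqref{eq:overlap}, the gap $\mathcal L(\tilde f)-\mathcal L(f_w)$ exceeds $\mu\rho/8-4\mu\Delta$.

\emph{Parameters.} If $\varepsilon\le\sigma/32$, take $\mu=\sigma$, $\rho=16\varepsilon/\sigma$, $k=1$ and $\Delta=0$. Then $\mathcal L(f_w)\le\sigma/4$ and the gap exceeds $2\varepsilon$. An interval of length $\sigma$ has label probability at most $2\sigma\le\kappa/4$. By \eqref{eq:J}, $\mathcal J(K)\le4\rho^2/3\le C\Psi$.

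If $\varepsilon>\sigma/32$, take
\[
\mu=64\varepsilon,\qquad\rho=1-\frac\sigma\mu,\qquad k=\Big\lceil\frac{256\mu^2}\kappa\Big\rceil,\qquad\Delta=\frac{2\mu\sigma}{k\kappa}.
\]
Then $\rho>1/2$, $k\Delta\le1/4$ and $\mu\Delta\le\sigma/128<\varepsilon/4$. So $\mathcal L(f_w)\le\sigma/2$ and the gap exceeds $3\varepsilon$. The label density is at most $1+\kappa/(4\sigma)$, so an interval of length $\sigma$ has probability at most $3\kappa/8$. By \eqref{eq:J}, $\mathcal J(K)\le\log(64\varepsilon/\sigma)+768\mu^2/\kappa\le C\Psi$.

In both cases $\mathcal I\le d/32$ when $c$ is small enough.

\emph{Passing to a fixed dataset.} Active features take finitely many values, and the loss is Lipschitz in the prediction. By the law of large numbers, the contribution of the active points to $L(f)$ converges to $\mathcal L(f)$ uniformly over all $[0,1]$-valued $f$. The predictor $f_w$ fits the inactive points exactly. Label frequencies converge uniformly over intervals. Hence, with probability at least $1/6-o(1)$, the dataset satisfies the required conditions and $L(\tilde f)>\min_{\F_d}L+\varepsilon$. The $o(1)$ term does not depend on the estimator. Averaging over datasets gives one that satisfies the conditions and has failure probability greater than $0.1$.
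\end{proof}

\subsection*{Proof of Lemma 3}

We include the argument for completeness. The transition matrix on $\Omega^q$ is $W=K^{\otimes q}\Pi$, where $\Pi$ averages over permutations of the coordinates. By Jensen's inequality, the expected divergence is at most $\log\sum_{\zeta,\zeta'}W(\zeta,\zeta')^2$. Since $\Pi$ is the orthogonal projection onto symmetric tensors, this sum is the trace of $(K^\top K)^{\otimes q}$ on that subspace. The trace equals
\[
\sum_{q_0+q_1+\cdots=q}\ \prod_js_j^{2q_j}\ \le\ \prod_{j\ge1}(1-s_j^2)^{-1},
\]
which proves the lemma. \qed

\subsection{Proof of Theorem 3}

Small residuals with distant labels give orthogonal functions $h_i$. The next lemma turns this into concentration, even for $R=2$.

\begin{lemma}\label{lem:four}
Let $R\ge2$, $s>0$ and $\|f-y\|_4\le s$. For every contraction $T$ and every $u>0$,
\[
\Var\,\hat L_T\le\frac{40s^2\omega(s)}R,\qquad
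\Pr(\hat L_T\le L_T-us)\le\exp\Big(-cu^2\min\Big(n,\frac R{\omega(s)}\Big)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\emph{Part (a).} We verify \eqref{eq:goal} at the threshold $(1+\varepsilon/2)\sigma$. Recall that $\omega(B\sigma)\le2B\kappa$ for $B\ge1$. Lemma~\ref{lem:four} with $s=A\sigma$ gives $\Var\,\hat L(f^*)\le80A^3\sigma^2\kappa/R$, and Chebyshev's inequality gives the first condition.

Let $L(f)>(1+\varepsilon)\sigma$, and put $B=8192A^2$. If $L(f)\le B\sigma$, apply Lemma~\ref{lem:four} with $s=AB\sigma$ and $u=\varepsilon/(2AB)$. If $L(f)>B\sigma$, the Paley--Zygmund inequality shows that at least a fraction $p=1/(4A^2)$ of the points have $|z_i|>L(f)/2$. Apply Lemma~\ref{lem:cells} with $\eta=B\sigma/2$, for which $p\eta/512=2\sigma$. In both cases the probability that $\hat L(f)\le(1+\varepsilon/2)\sigma$ is at most $e^{-4\ell}$ when $C_A$ is large.

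\emph{Part (b).} For $R=1$, use the two datasets from the proof of Theorem~\ref{thm:lower} with $\gamma=\kappa/64$. Every residual vector is constant or has entries $\gamma\pm2t_i$, so the class is $3$-regular.

Otherwise take $k=\lceil1/\kappa\rceil$ and $\rho=4\varepsilon$. Draw $w$, and for every point draw $j,b,t,\beta'$, as in that proof. Set
\[
x=\Big(\frac{t+1/2}k,\ \frac b{4k}e_j\Big),\qquad y=\frac{t+1/2+\beta'/4}k .
\]
The value of $t$ can be read from the features and also from the label. The label observations are therefore equivalent to one shuffled list of signs $\beta'$ for each of the $Rk$ pairs $(r,t)$. By Lemma~\ref{lem:info}, $\mathcal I\le-Rk\log(1-\rho^2)\le CR\varepsilon^2/\kappa$. For small $c$ this is at most $d/32$, so \eqref{eq:overlap} holds.

Define $\tilde w$ as before, with $g(x)$ equal to $4(kf(x)-t-1/2)$ clipped to $[-1,1]$. As in \eqref{eq:loss},
\[
\mathcal L(f)\ge\frac{1-\rho\langle w,\tilde w\rangle/d}{4k},\qquad\mathcal L(f_w)=\frac{1-\rho}{4k}.
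\]
With probability at least $1/6$, the ratio $\mathcal L(\tilde f)/\mathcal L(f_w)$ exceeds $(1-\rho/2)/(1-\rho)\ge1+2\varepsilon$.

Each member of $\F_d$ has residuals in $\{0,\pm1/(2k)\}$ that are nonzero with probability at least $1/4$. Its ratio of $L_4$ to $L_1$ norm thus converges to a limit at most $4^{3/4}<3$. The labels are $2k$ equally likely values spaced $1/(2k)$ apart, and $\sigma\to(1-\rho)/(4k)$. So $\omega(\sigma)\to1/(2k)<\kappa$. We pass to a fixed dataset as before.
\end{proof}

\subsection*{Proof of Lemma 4}

Let $G$ and $G'$ be the Gram matrices of the $h_i$ and the $Th_i$. Then $0\preceq G'\preceq G$, so the Frobenius and operator norms of each principal submatrix of $G'$ are at most those for $G$. We have $|G_{ij}|\le\min(|z_i|,|z_j|)$, and $G_{ij}=0$ unless $|y_i-y_j|\le|z_i|+|z_j|$. Charging each pair to its larger residual,
\[
\sum_{i,j}G_{ij}^2\le2n\sum_iz_i^2\,\omega(4|z_i|)\le2n\,\omega(s)\sum_iz_i^2\Big(1+\frac{4|z_i|}s\Big)\le10n^2s^2\omega(s).
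\]
The variance bound follows from \eqref{eq:var}.

For the tail, let $J_0=\{i:|z_i|\le s\}$ and $J_k=\{i:2^{k-1}s<|z_i|\le2^ks\}$ for $k\ge1$. The fourth-moment bound gives $v_{J_k}\le8^{1-k}\lambda ns$. The absolute row sums of $G$ restricted to $J_k$ are at most $2^ks\cdot n\,\omega(2^{k+2}s)\le4^{k+1}ns\,\omega(s)$, and this bounds its operator norm. View $V_k=V_{J_k}$ as a function of a standard Gaussian vector. Since $\sin^2\theta\le2(1-\cos\theta)$,
\[
|\nabla V_k|^2\le b_kV_k,\qquad b_k=4^{k+2}\lambda ns\,\omega(s).
\]
The Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(F^2)\le2\E|\nabla F|^2$ \cite{BLM} gives, for $t>0$,
\[
\mathrm{Ent}(e^{-tV_k})\le\frac{t^2b_k}2\,\E[V_ke^{-tV_k}]\le\frac{t^2b_k}2\,\E V_k\ \E e^{-tV_k}.
\]
The last step holds because $V_k$ and $e^{-tV_k}$ are negatively correlated. Thus the derivative of $t^{-1}\log\E e^{-tV_k}$ is at most $b_k\E V_k/2$. Integrating from zero and using \eqref{eq:mean},
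\[
\log\E e^{-tV_k}\le-t\,\E V_k+t^2b_kv_{J_k}/2 .
\]
Apply H\"older's inequality with weights $q_k=(1-2^{-1/2})2^{-k/2}$, which sum to one, and take $t=a/q_k$ in the $k$th factor. Since $b_kv_{J_k}\le2^{7-k}\lambda^2n^2s^2\omega(s)$, the sum of $b_kv_{J_k}/q_k$ converges geometrically, and
\[
\log\E e^{-aV}\le-a\,\E V+Ca^2\lambda^2n^2s^2\omega(s).
\]
By \eqref{eq:mean}, $\E V\ge\lambda nL_T-\lambda^2ns^2/2$. Proposition~\ref{prop:lap} and $a\le1/R$ now give
\[
\log\Pr(\hat L_T\le L_T-us)\le am\,n\lambda s\Big(-u+C\lambda s\Big(1+\frac{n\omega(s)}R\Big)\Big).
\]
Choose $\lambda$ to make the outer bracket equal to $-u/2$, and use $am\ge1/4$. \qed

\subsection{Proof of Theorem 4}

Write $f_\ols=\bx w_\ols$. It lies in the ball $\{\bx w:\|\bx w\|_2\le\|y\|_2\}$. Let $\mathcal N_\delta$ be a maximal $(\delta\sigma/2)$-separated subset of this ball in $\|\cdot\|_2$. A volume comparison gives $|\mathcal N_\delta|\le e^{\ell_\delta}$. The net can be built from the observations and does not depend on the split.

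\emph{Part (a).} Run Algorithm 1 on $\mathcal N_1$. The net point nearest to $f_\ols$ has $L\le2\sigma$, so its value of $\hat L$ is at most $80\sigma$ with probability at least $0.975$. Put $p=1/(8A^2)$ and $\eta=512\cdot80\,\sigma/p$.

Consider a net point with $D=\|f-f_\ols\|_1\ge4\eta$. By the Paley--Zygmund inequality, at least a fraction $2p$ of the entries of $f-f_\ols$ exceed $D/2$ in absolute value. By Markov's inequality, at most a fraction $4\sigma/D\le p$ of the entries of $y-f_\ols$ exceed $D/4$ in absolute value. So at least $pn$ points have $|z_i|>\eta$. Lemma~\ref{lem:cells} and a union bound show that, with probability at least $0.975$, all such net points have $\hat L>80\sigma$. On both events, $\|\hat f-f_\ols\|_2\le4A\eta=:B\sigma$, where $B\ge1$ depends only on $A$.

\emph{Part (b).} The hypotheses imply those of (a). Let $\hat f$ be the estimate from (a), and set
\[
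s=(3AB+1)\sigma,\qquad\tau=\frac{2s^2}{\delta\sigma},\qquad\nu=\sqrt{2\pi}\,\tau,\qquad u=\frac{\delta^2\sigma^2}{4\nu s}.
\]
Then $u$ is $\delta^3$ times a positive constant depending on $A$. Let $T$ be convolution with the $N(0,\tau^2/2)$ density, which is a contraction. The second stage returns a minimizer $\check f$ of $\hat L_T$ among the points of $\mathcal N_\delta$ within $2B\sigma$ of $\hat f$ in $\|\cdot\|_2$.

Let $f^\circ$ be the point of $\mathcal N_\delta$ nearest to $f_\ols$, and let $\mathcal S$ be the fixed set of points of $\mathcal N_\delta$ within $3B\sigma$ of $f_\ols$. When the first stage succeeds, the set searched contains $f^\circ$ and is contained in $\mathcal S$. Every $f\in\mathcal S$ has $\|f-y\|_4\le s$.

For each $i$, the quantity $\nu\|Th_i\|^2$ is the integral of $e^{-(t-t')^2/(2\tau^2)}$ over $[0,|z_i|]^2$. It therefore lies between $z_i^2-z_i^4/(2\tau^2)$ and $z_i^2$. Hence
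\[
\|f-y\|_2^2-\delta^2\sigma^2/8\le\nu L_T(f)\le\|f-y\|_2^2\qquad(f\in\mathcal S).
\]
Use Lemma~\ref{lem:four}, with Chebyshev's inequality for $f^\circ$ and a union bound over $\mathcal S$. With probability at least $0.95$, we have $\hat L_T(f^\circ)\le L_T(f^\circ)+us$, and $\hat L_T(f)>L_T(f)-us$ for all $f\in\mathcal S$. If the first stage also succeeds, then
\[
\|\check f-y\|_2^2\le\|f^\circ-y\|_2^2+\tfrac58\delta^2\sigma^2 .
\]
The vector $y-f_\ols$ is orthogonal to the columns of $\bx$. Subtracting its squared norm from both sides gives $\|\check f-f_\ols\|_2^2\le(\tfrac14+\tfrac58)\delta^2\sigma^2\le\delta^2\sigma^2$. \qed

\end{document}
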